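# EAQR with a Constant Learning Rate: A Sharp Exploration Threshold between Convergence and Oscillation

Claude

*Autonomous unpublished manuscript*

The cooperative Q-learning algorithm EAQR is run with a sizable learning rate α, but it has been analyzed through a differential equation from which α is scaled away. We ask which constant learning rates make the update itself converge in every cooperative repeated game with n agents, m actions per agent, and deterministic rewards, when success frequencies are exact. The answer changes abruptly at an exploration rate ε_m that does not depend on n. This rate is characterized by an inequality for a single agent and satisfies m/(m+5) < ε_m ≤ m/(m+2). If ε_m ≤ ε < 1, all trajectories converge for every α in (0,1). If 0 < ε < ε_m, then for fixed m and ε the learning rates that guarantee convergence in this way shrink exponentially with n. More precisely, all trajectories converge when α ≤ e^{−Cn}, whereas for large n and each α between e^{−cn} and 1 − e^{−cn}, some game has an open set of trajectories that oscillate forever. Linearization cannot detect this failure, because the linear stability of a critical point does not depend on α.

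## 1. Introduction

In multiagent reinforcement learning (MARL), all agents revise their behavior at once, so each of them learns against a moving target. A common way to study this interaction is to replace the learning rule by a differential equation [1, 2]. Zhang and Wang [3] took this route for EAQR, in which a Q-value estimates the probability of receiving the maximal reward and actions are drawn in proportion to the Q-values. They examined the critical points of seven small games and of one family of games without exploration. The learning rate disappears from their model after a change of time scale, while their experiments use learning rates as large as 0.7. This paper asks when the learning rate can really be ignored.

Constant learning rates have been studied for several other rules. Palaiopanos et al. [4] used the Baum–Eagon inequality [5] to show that linear multiplicative weights approaches its fixed points in congestion games at every admissible rate. They also found cycles and chaos for the exponential variant at large rates. Chotibut et al. [6] showed that the exponential variant destabilizes the equilibrium of a routing game once the product of the step size and the demand is large enough. Leonardos et al. [7] proved that projected gradient ascent finds approximate equilibria of potential games with a step size inversely polynomial in the numbers of agents and actions. In all these results, more agents cost at most a polynomial factor in the step size.

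EAQR is also related to the power method for tensors. Kolda and Mayo [8] proved that the symmetric method is monotone under a sufficiently large shift, which depends on the tensor. Uschmajew [9] proved convergence when the factors are updated one at a time. Gautier and Tudisco [10] treated simultaneous updates under a contraction condition. With the worst-case contraction ratios of EAQR, that condition forces the exploration rate toward 1 as n grows.

The first contribution of this paper is a global convergence theorem for EAQR with exact frequencies. Above an exploration rate ε_m, it places no condition on the game, the number of agents, or the learning rate. The second contribution is that ε_m is sharp. Below it, there are games in which even an exponentially small learning rate gives permanent oscillation from an open set of initial values. For positive exploration rates, we also prove that this exponential scale is correct.

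The convergence proof uses the Jensen inequality argument associated with [5] and, as in [9], the Łojasiewicz method [11]. The oscillating games are obtained by fitting a function to a prescribed cycle. This idea is related to Rockafellar's cyclic monotonicity [12] and was used for optimization methods by Goujaud et al. [13].

Section 2 describes the model, and Section 3 defines ε_m. Section 4 studies the dynamics on both sides of ε_m. Section 5 bounds ε_m, and Section 6 concludes.

## 2. Preliminaries of Repeated Games and EAQR

*2.1. Cooperative Repeated Games.* There are $n\ge2$ agents, each with actions $1,\dots,m$, where $m\ge2$. Every joint action $a$ has a deterministic common reward. Let $P(a)=1$ if this reward is maximal and $P(a)=0$ otherwise. Under mixed strategies $x^1,\dots,x^n$, the probability of the maximal reward is

$$F(x)=\sum_a P(a)\prod_{i=1}^n x^i_{a_i}.\tag{1}$$

Let $\Delta\subset\mathbb R^m$ be the probability simplex, with vertices $e_j$. For a vector $Q$, we write $S(Q)=\sum_jQ_j$ and $\overline Q=Q/S(Q)$. The Euclidean norm is $|\cdot|$. Logarithms and quotients of vectors are taken entrywise.

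*2.2. EAQR.* For an exploration rate $\varepsilon\in[0,1)$, put

$$M=M_\varepsilon=(1-\varepsilon)I+\frac{\varepsilon}{m}\mathbf 1\mathbf 1^{T}.$$

Agent $i$ holds a vector $Q^i$ of Q-values, initially in $(0,1)^m$. Its *ratio vector* is $u^i=\overline{Q^i}$, its strategy is $x^i=Mu^i$, and its *greedy action* is the action with the largest Q-value. All agents update simultaneously by

$$Q^i(t+1)=(1-\alpha)Q^i(t)+\alpha f^i(t),\qquad f^i_j=\frac{\partial F}{\partial x^i_j}(x),\tag{2}$$

where $\alpha\in(0,1)$. Here $f^i_j$ is the probability of the maximal reward when agent $i$ selects action $j$. As in the analysis of [3], sampled frequencies are replaced by these exact values. The continuous model of [3] is $\dot Q=f-Q$. A *critical point* is a solution of $Q=f$.

## 3. The Critical Exploration Rate

Let $0<\varepsilon<1$. In terms of ratio vectors, (2) reads

$$u^i(t+1)=(1-\theta_i)u^i+\theta_i g^i,\qquad g^i=\overline{f^i},\qquad \theta_i=\frac{\alpha S(f^i)}{(1-\alpha)S(Q^i)+\alpha S(f^i)}.\tag{3}$$

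The effective step is therefore $\theta_i$. It is close to 1, even for small $\alpha$, whenever the current success probability is far enough above the remembered one. This suggests asking whether a full step from $u^i$ to $g^i$ can do harm.

Define $\langle u,v\rangle=u^TMv$ and $\|u\|^2=\langle u,u\rangle$. For $u,g,v\in\Delta$, put

$$h(u)=\log\frac{Mu}{\|u\|},\qquad \mu(u,g)_j=\frac{(Mu)_j\,g_j}{\langle u,g\rangle},\qquad \gamma(u,g;v)=\mu(u,g)\cdot\big(h(v)-h(u)\big).$$

These functions are smooth, and $\mu(u,g)\in\Delta$. The deciding condition is

$$\gamma(u,g;g)\ge0\quad\text{for all }u,g\in\Delta.\tag{4}$$

**Definition.** The *critical exploration rate* $\varepsilon_m$ is the supremum of the $\varepsilon\in(0,1)$ at which (4) fails.

Section 5 shows that $0<\varepsilon_m<1$. Failure of (4) is an open condition on $\varepsilon$, so (4) holds whenever $\varepsilon_m\le\varepsilon<1$.

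**Lemma 1.** *Let $0<\varepsilon<1$. There are $c,C,\theta_0>0$, depending only on $m$ and $\varepsilon$, such that the following hold for all $u,g,v\in\Delta$, with $u_\theta=(1-\theta)u+\theta g$.*

*(a) $\gamma(u,g;v)\le-c|v-u|^2+C|g-u|\,|v-u|$.*

*(b) $\gamma(u,g;u_\theta)\ge c\,\theta(1-\theta)|g-u|^2$ for $0\le\theta\le\theta_0$. If (4) holds, the same is true for all $\theta\in[0,1]$.*

*Proof.* On $\Delta$, inner products lie between positive constants, and $u\mapsto u/\|u\|$ is bi-Lipschitz. Hence, for some $c>0$,

$$\|u\|\|v\|-\langle u,v\rangle\ge c|u-v|^2.\tag{5}$$

Jensen's inequality gives $\gamma(u,u;v)\le\log\big(\langle u,v\rangle/(\|u\|\|v\|)\big)$. Since $\mu$ and $h$ are Lipschitz, (a) follows from (5).

The function $\theta\mapsto\gamma(u,g;u_\theta)$ vanishes at 0, where its derivative is

$$\frac{\|g\|^2}{\langle u,g\rangle}-\frac{\langle u,g\rangle}{\|u\|^2}.$$

By (5), this is at least a constant times $|g-u|^2$. The second derivative is $O(|g-u|^2)$ on $[0,1]$. This proves (b) for small $\theta$.

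Now assume (4). The weighted geometric mean $G(v)=\prod_j(Mv)_j^{\mu(u,g)_j}$ is concave, and (4) says that $G(g)/\|g\|\ge G(u)/\|u\|$. Therefore

$$e^{2\gamma(u,g;u_\theta)}\ge\frac{\big((1-\theta)\|u\|+\theta\|g\|\big)^2}{\|u_\theta\|^2}=1+2\theta(1-\theta)\frac{\|u\|\|g\|-\langle u,g\rangle}{\|u_\theta\|^2}.$$

Another use of (5) finishes the proof. ∎

## 4. Dynamics of EAQR with a Constant Learning Rate

### 4.1. Convergence

**Theorem 1.** *Let $0<\varepsilon<1$. In every cooperative game with $n$ agents and $m$ actions, every trajectory of (2) converges to a critical point under either of the following conditions.*

*(a) Inequality (4) holds, as it does for $\varepsilon\ge\varepsilon_m$, and $\alpha\in(0,1)$ is arbitrary.*

*(b) $\alpha\le c_0(\varepsilon/m)^{n-1}$, where $c_0>0$ depends only on $m$ and $\varepsilon$.*

*Proof.* Consider

$$L(u)=\frac{F(Mu^1,\dots,Mu^n)}{\prod_i\|u^i\|}.$$

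Draw $a$ from the strategies $x(t)$, conditioned on being optimal. The law of $a_i$ is $\mu(u^i,g^i)$, and

$$\frac{F(x(t+1))}{F(x(t))}=\mathbb E\prod_i\frac{x^i_{a_i}(t+1)}{x^i_{a_i}(t)}.$$

Jensen's inequality gives

$$\log L(u(t+1))-\log L(u(t))\ge\sum_i\gamma\big(u^i(t),g^i(t);u^i(t+1)\big).\tag{6}$$

Put $\phi=(\varepsilon/m)^{n-1}$. An optimal joint action exists, so $\phi\le S(f^i)\le m$. For large $t$ we therefore have $\phi/2\le S(Q^i)\le m$, and

$$\frac{\alpha\phi}{m}\le\theta_i\le\min\left\{\frac{2m\alpha}{\phi},\ 1-\frac{(1-\alpha)\phi}{2m}\right\}.$$

Take $c_0=\theta_0/(2m)$. Then Lemma 1(b) applies under either condition. Since $L$ is bounded away from zero on $\Delta^n$, (6) gives

$$L(u(t+1))-L(u(t))\ge c'|g(t)-u(t)|^2\tag{7}$$

for all large $t$, with $c'>0$ independent of $t$. Moreover, $|u(t+1)-u(t)|\le|g-u|$ and

$$\nabla_{u^i}\log L=M\left(\frac{g^i}{\langle u^i,g^i\rangle}-\frac{u^i}{\|u^i\|^2}\right)=O(|g^i-u^i|).$$

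We now use [11, Theorem 3.2]. It implies that a bounded sequence $z_t$ in Euclidean space converges if, for some real analytic $L$, some $c''>0$, and all large $t$,

$$L(z_{t+1})-L(z_t)\ge c''|\nabla L(z_t)|\,|z_{t+1}-z_t|,$$

and $L(z_{t+1})=L(z_t)$ forces $z_{t+1}=z_t$. Our $L$ is analytic on the affine hull of $\Delta^n$, and both hypotheses follow from (7). Thus $u(t)$ converges, and so does $f(t)$. By (2), $Q(t)$ has the same limit as $f(t)$. This limit is a critical point. ∎

### 4.2. Oscillation

**Theorem 2.** *Let $0\le\varepsilon<\varepsilon_m$. There is $c>0$, depending only on $m$ and $\varepsilon$, with the following property. For every sufficiently large $n$ and every*

$$\alpha\in[e^{-cn},\,1-e^{-cn}],$$

*there are a game with $n$ agents, $m$ actions, and rewards in $\{0,1\}$, and a nonempty open set of initial Q-values, from which the strategies generated by (2) do not converge. Along each of these trajectories, at least $cn$ agents change their greedy actions infinitely often.*

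The proof has three parts. Lemma 2 designs a cycle of full steps for four groups of agents. Lemma 3 makes (2) follow this cycle when $P$ may take values in $[0,1]$. The last part returns to rewards in $\{0,1\}$.

**Lemma 2.** *Suppose that (4) fails at $\varepsilon\in(0,1)$. Then there are an integer $K$, weights $\omega_1,\dots,\omega_4>0$, profiles $w_s=(w^1_s,\dots,w^4_s)\in\Delta^4$, and numbers $\ell_s$, for $0\le s<K$, with the following properties. Here $w_K=w_0$ and $\mu^p_s=\mu(w^p_s,w^p_{s+1})$.*

*(C1) $\sum_p\omega_p\gamma(w^p_s,w^p_{s+1};w^p_{s'})<\ell_{s'}-\ell_s$ whenever $s\ne s'$.*

*(C2) The numbers $H_s=\ell_s+\sum_p\omega_p\log\|w^p_s\|$ satisfy $H_0<H_1<\dots<H_{K-1}$.*

*(C3) $\sum_p\omega_p\langle w^p_{K-1},w^p_0\rangle\langle w^p_1,w^p_1-w^p_0\rangle/\langle w^p_0,w^p_1\rangle^2>0$.*

*(C4) Each sequence $w^p_2,\dots,w^p_{K-1}$ contains $e_1$, and the sequence for $p=1$ also contains $e_2$.*

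*(C5) All $\omega_p$ and $\mu^p_s$ are rational.*

*Proof.* Group 1 makes one harmful jump and returns slowly. Groups 2 and 3 form a clock. Group 4 raises the success probability between jumps.

*Group 1.* Choose $u_*,g_*$ with $\gamma(u_*,g_*;g_*)<0$. Necessarily $u_*\ne g_*$. Fix a Lipschitz path $\Pi:[0,1]\to\Delta$ that equals $g_*$ on $[0,1/4]$ and $u_*$ on $[3/4,1]$, with $\Pi(3/8)=e_1$ and $\Pi(1/2)=e_2$. Let $K$ be a large multiple of 8. Put $w^1_s=\Pi(s/K)$ for $0\le s<K$, and $\omega_1=1$.

*Groups 2 and 3.* Let $y(z)=(1-z)e_1+ze_2$. The smooth function $\gamma(y(z),y(z');y(z''))$ vanishes when $z''=z$, so it equals $(z''-z)\chi(z,z',z'')$ with $\chi$ smooth. Lemma 1(a) gives $\chi(z,z,z)=0$ and $\partial_3\chi(0,0,0)<0$. Thus, near the origin,

$$\gamma(y(z),y(z');y(z''))=-a_0(z''-z)^2+b_0(z'-z)(z''-z)+O\big(|(z,z',z'')|^3\big),\tag{8}$$

with $a_0>0$. Put $\vartheta=2\pi/K$ and

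$$w^2_s=y\big(\delta(1+\cos s\vartheta)\big),\qquad w^3_s=y\big(\delta(1+\sin s\vartheta)\big),\qquad \omega_2=\omega_3=K^{-3/2}(\delta\vartheta)^{-2}.$$

For $s\ne s'$, choose $k\equiv s'-s\pmod K$ with $0<|k|\le K/2$. By (8), as $\delta\to0$, the contribution of these two groups to (C1) tends to

$$K^{-3/2}\vartheta^{-2}\Big[\big(b_0(1-\cos\vartheta)-2a_0\big)(1-\cos k\vartheta)+b_0\sin\vartheta\sin k\vartheta\Big].$$

We have $1-\cos k\vartheta\ge k^2\vartheta^2/5$ and $\vartheta^{-2}\sin\vartheta\sin k\vartheta=k+O(k^2/K)$. So, for large $K$ and then small $\delta$, the contribution is at most

$$K^{-3/2}\big(b_0k-a_0k^2/5\big).\tag{9}$$

Set $\ell_s=b_0K^{-3/2}s$, so that all differences $\ell_{s'}-\ell_s$ are $O(K^{-1/2})$. We check (C1) for the first three groups when $K$ is large.

*Case 1: $|k|\ge K/8$.* The bound (9) tends to $-\infty$ uniformly, while the term of group 1 is bounded.

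*Case 2: $|k|<K/8$ and $s'-s=k$.* The linear part of (9) equals $\ell_{s'}-\ell_s$. If $s\ne K-1$, the term of group 1 is at most $O(|k|/K^2)$ by Lemma 1(a). If $s=K-1$, it is zero, because $w^1_{s'}=w^1_s$. The quadratic part of (9) dominates in both situations.

*Case 3: $|k|<K/8$ and $s'-s\ne k$.* One index is below $K/8$ and the other is above $7K/8$. The term of group 1 is therefore one of

$$\gamma(u_*,u_*;g_*),\qquad\gamma(g_*,g_*;u_*),\qquad\gamma(u_*,g_*;g_*).$$

These are negative constants, the first two by Lemma 1(a). They dominate, since (9) is at most $O(K^{-1/2})$.

*Group 4.* Fix $K$ and $\delta$. Put $w^4_s=y(\delta'(K-1-s))$ for $0\le s<K$, and $\omega_4=\Lambda/\delta'$. By Lemma 1(a), this group adds at most $O(\Lambda\delta')$ to the left side of (C1). As $\delta'\to0$, its contribution to (C3) tends to $\Lambda(1-\varepsilon)/\|e_1\|^2$, and so does its contribution to each difference $H_{s+1}-H_s$ in (C2). Choosing $\Lambda$ large and then $\delta'$ small gives (C1)–(C3). Property (C4) holds by construction.

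Finally, note that

$$w^p_{s+1}=\overline{\mu^p_s/Mw^p_s}.\tag{10}$$

Replace the $\omega_p$ and $\mu^p_s\in\Delta$ by nearby rational values, leaving vertices unchanged. Recompute each cycle by (10), starting at an occurrence of $e_1$. The cycle closes, because its last step has $\mu^p_s=e_1$. Property (C4) and the strict inequalities (C1)–(C3) persist. ∎

In the next lemma, a *weighted game* is a nonzero function $P$ with values in $[0,1]$. Equations (1) and (2) still define its dynamics.

**Lemma 3.** *Under the hypothesis of Lemma 2, there are $c_1,C_1>0$ and an integer $N_0$ with the following property. Let $N$ be a large multiple of $N_0$, and let $\alpha\in[e^{-c_1N},1-e^{-c_1N}]$. Then there are a weighted game with four groups of $N\omega_p$ agents and a nonempty open set of initial Q-values from which every ratio vector of group 1 comes within $1/4$ of each of $e_1$ and $e_2$ infinitely often. This remains true if every entry of $f$ is perturbed, at every step, by at most $e^{-C_1N}$.*

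The perturbations may make some Q-values slightly negative. The proof allows this.

*Proof.* Implied constants below do not depend on $N$, $\alpha$, or the parameters $\lambda$ and $\zeta$ introduced later.

*Step 1: the game.* Choose $N_0$ so that all $N\omega_p\mu^p_{s,j}$ are integers. Consider the assignments of actions to group $p$ in which each action $j$ occurs $N\omega_p\mu^p_{s,j}$ times. Let $E^p_s(x)$ be the average of $\prod_i x^i_{a_i}$ over these assignments, the product being over the group. Define

$$F_s(x)=\exp\Big(N\ell_s-N\sum_p\omega_p\,\mu^p_s\cdot h(w^p_s)\Big)\prod_pE^p_s(x).$$

For $v\in\Delta^4$, let $F_s[v]$ be the value of $F_s$ when every agent of group $p$ plays $Mv^p$. Then

$$\frac1N\log F_s[v]=\ell_s+\sum_p\omega_p\Big(\gamma(w^p_s,w^p_{s+1};v^p)+\log\|v^p\|\Big).$$

In particular, $F_s[w_s]=e^{NH_s}$. By (C1) and (C2), there are $\sigma>0$ and neighborhoods $U_s$ of $w_s$ in $\Delta^4$, independent of $N$, such that for $v\in U_s$,

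$$F_{s'}[v]\le e^{-3\sigma N}F_s[v]\quad(s'\ne s),\qquad F_{s-1}[v']\le e^{-3\sigma N}F_s[v]\quad(s\ge1,\ v'\in U_{s-1}).\tag{11}$$

Now multiply $F_0$ by a parameter $\lambda\in[1,e^{\sigma N}]$, to be fixed in Step 3, and keep the name $F_0$. Then (11) holds with $2\sigma$ in place of $3\sigma$. Put $F=\sum_sF_s$. After a large constant is subtracted from all $\ell_s$, the coefficients of $F$ are exponentially small, so they define a weighted game.

Suppose that $v\in U_s$ and that $|u^i-v^p|\le\eta_p$ for all agents $i$ of each group $p$, where $\eta=\max_p\eta_p\le N^{-2}$. We claim that, for $i$ in group $p$,

$$f^i=F_s[v]\,\big(1+O(N\eta)\big)\left[\frac{\mu^p_s}{Mv^p}+O(N\eta_p)+O(e^{-\sigma N})\right].\tag{12}$$

The first error term is a scalar. The term $O(N\eta_p)$ can be omitted when $\mu^p_s$ is a vertex.

Indeed, at the symmetric point, $\nabla_iE^p_s=E^p_s\,\mu^p_s/Mv^p$. These polynomials have nonnegative coefficients and degree $O(N)$, and the entries of $Mv^p$ are at least $\varepsilon/m$. So the deviations change $E^p_s$ and each of its partial derivatives by a factor $1+O(N\eta_p)$. The other groups contribute only a scalar factor. If $\mu^p_s$ is a vertex, then $\nabla_iF_s$ is exactly a multiple of that vertex. The remaining $F_{s'}$ are controlled by (11). For large $C_1$, the permitted perturbations also fit into the last error term. This proves (12).

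Define

$$q_p=\frac{\alpha e^{NH_{K-1}}}{\langle w^p_{K-1},w^p_0\rangle},\qquad \mathcal O=\big\{Q:\ |Q^i/q_p-w^p_0|<e^{-\sigma N/2}\text{ for all }p\text{ and all }i\text{ in group }p\big\}.$$

The open set $\mathcal O$ contains points with all entries in $(0,1)$. We show that every trajectory starting in $\mathcal O$ goes around the cycle and returns to $\mathcal O$.

*Step 2: the waiting period.* Put $\beta=-\log(1-\alpha)$. For a profile $R=(R^1,\dots,R^4)$ with $R\ge w_0$ entrywise, define

$$V^p(R)=\langle w^p_{K-1},w^p_0\rangle\frac{\mu^p_0}{M\overline{R^p}},\qquad \Phi(R)=\sum_p\omega_p\,\mu^p_0\cdot\log M\overline{R^p}.$$

Thus $F_0[\overline R]$ is a constant multiple of $\lambda e^{N\Phi(R)}$. Introduce the reference sequence

$$R_0=w_0,\qquad R_{t+1}=R_t+r_tV(R_t),\qquad r_t=e^{\beta(t+1)-NH_{K-1}}F_0[\overline{R_t}].$$

For a trajectory starting in $\mathcal O$, let $Y^i_t=e^{\beta t}Q^i(t)/q_p$ and $d_t=\max_{p,i}|Y^i_t-R^p_t|$. As long as $\overline{R_t}\in U_0$ and $d_t\le N^{-3}$, equations (2) and (12) give

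$$\big|Y^i_{t+1}-Y^i_t-r_tV^p(R_t)\big|\le C_2r_t\big(Nd_t+e^{-\sigma N}\big).\tag{13}$$

The derivative of $\Phi$ at $w_0$ in the direction $V(w_0)$ is the left side of (C3). Hence, for some $\nu>0$ and after enlarging $C_2$,

$$\nu r\le\Phi(R+rV(R))-\Phi(R)\le C_2r\tag{14}$$

for all $R$ near $w_0$ and all small $r\ge0$. Fix $\zeta>0$ so small that $3C_2\zeta\le\sigma/4$ and the following hold whenever $|R-w_0|\le3\zeta\sup|V|$:

- inequality (14) is valid for $0\le r\le\zeta$;
- the profiles $v_0=\overline R$ and $v^p_{s+1}=\overline{\mu^p_s/Mv^p_s}$ satisfy $v_s\in U_s$ for all $s<K$.

The second requirement can be met by (10) and continuity. Set $c_1=\min\{\nu\zeta,\sigma/2\}$. Then $\log(1/\alpha)\le\nu\zeta N$ and $\beta\le\sigma N/2$. By (11), $r_0<\zeta$ for large $N$.

We show by induction on $t$ that

$$r_0,\dots,r_t\le\zeta\quad\Longrightarrow\quad\sum_{k<t}r_k\le2\zeta.\tag{15}$$

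By the induction hypothesis, (14) applies at each step $k<t$ and gives $r_{k+1}\ge r_ke^{\beta+\nu Nr_k}$. The terms $r_k\le\alpha\zeta$ therefore form an initial segment with sum at most $\alpha\zeta/(1-e^{-\beta})=\zeta$. If the remaining terms have sum $z>0$, then $\zeta\ge r_t\ge\alpha\zeta e^{\nu Nz}$, so $z\le\zeta$. This proves (15).

Let $T\ge1$ be the first time with $r_T>\zeta$. It is finite because $r_t$ grows at least geometrically until then. By (15), $\sum_{k<T}r_k\le3\zeta$. Induction in (13) now yields

$$d_t+e^{-\sigma N}\le\big(d_0+e^{-\sigma N}\big)e^{3C_2\zeta N}\le2e^{-\sigma N/4}\qquad(t\le T).\tag{16}$$

*Step 3: the choice of $\lambda$.* We arrange that the waiting period ends without a step of intermediate size. From (14) and $r_{T-1}\le\zeta<r_T$,

$$\zeta e^{-3C_2\zeta N}<r_0e^{\beta T}\le\zeta e^{\beta}.$$

The two bounds differ by a factor of at most $e^{3\sigma N/4}$, whereas $r_0$ is proportional to $\lambda$. So $T$ is not constant for $\lambda\in[1,e^{\sigma N}]$. Each $r_t$ is continuous in $\lambda$, and $r_0<\dots<r_T$. Thus $T$ is locally constant wherever $r_{T-1}<\zeta$. It follows that some $\lambda$ has $r_{T-1}=\zeta$.

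Fix this $\lambda$, which does not depend on the starting point in $\mathcal O$. By (14),

$$r_T\ge\zeta e^{\nu\zeta N}.\tag{17}$$

*Step 4: the return.* Let $v_0=\overline{R_T}$, and define $v_s\in U_s$ as in Step 2. By (13), (16), and (17), the vector $Y^i_{T+1}/r_T$ is exponentially close to $V^p(R_T)$. Equivalently, $Q^i(T+1)/(\alpha F_0[v_0])$ is exponentially close to $\mu^p_0/Mv^p_0$.

Let $\eta_p(s)$ be the largest value of $|u^i(T+s)-v^p_s|$ in group $p$. For $s=1$, we have just shown that

$$\eta_p(s)\text{ is exponentially small},\qquad |Q^i(T+s)|=O\big(\alpha F_{s-1}[v_{s-1}]\big).\tag{18}$$

Assume (18) for some $1\le s<K$. By (11), the old Q-values are $O(\alpha e^{-2\sigma N}F_s[v_s])$. Thus $Q^i(T+s+1)$ equals $\alpha$ times an expression of the form (12), with $v=v_s$. This gives (18) for $s+1$, together with

$$\eta_p(s+1)=O\big(N\eta_p(s)+e^{-\sigma N}\big).$$

If $w^p_{s+1}$ is a vertex, then so is $\mu^p_s$. In this case $v^p_{s+1}=w^p_{s+1}$ and $\eta_p(s+1)=O(e^{-\sigma N})$, so the earlier error of group $p$ is erased. From then on, $v^p$ agrees with $w^p$ by (10).

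By (C4), every group passes through a vertex. Hence $v_{K-1}=w_{K-1}$ and $\eta_p(K-1)=O(N^Ke^{-\sigma N})$ for all $p$. The last step gives

$$Q^i(T+K)=q_p\big(w^p_0+O(N^{K+1}e^{-\sigma N})\big).$$

So $Q(T+K)\in\mathcal O$ for large $N$, and the argument repeats forever. By (C4), group 1 passes exponentially close to both $e_1$ and $e_2$ in every round. ∎

*Proof of Theorem 2.* Choose $\varepsilon'\in(\varepsilon,1)$ at which (4) fails, and let $F$ be the weighted game of Lemma 3 for $\varepsilon'$.

We first lower the exploration rate. Let $B=M_\rho$, where $\rho\in(0,1)$ solves $(1-\rho)^2(1-\varepsilon)=1-\varepsilon'$. Then $BM_\varepsilon B=M_{\varepsilon'}$. The matrix $B$ is symmetric, stochastic, and invertible, and it preserves the order of the entries of a vector. The polynomial

$$\widetilde F(x)=F(Bx^1,Bx^2,\dots)$$

defines a weighted game $\widetilde P$. If $\widetilde Q^i=BQ^i$, then $\widetilde f^i=Bf^i$, where $\widetilde f$ is computed for $\widetilde F$ at rate $\varepsilon$ and $f$ for $F$ at rate $\varepsilon'$. Thus $\widetilde P$ has an open set of oscillating trajectories at rate $\varepsilon$, with the same greedy actions. For large $N$, they tolerate perturbations of size $\tau=e^{-(C_1+1)N}$.

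We next remove the weights by adding agents who act as dice. Add $l$ triples of agents, where $l=O(N)$ and $m^{-l}\le\tau/2$. The sum modulo $m$ of the actions in a triple is a digit, and the $l$ digits encode an integer $Z\in\{0,\dots,m^l-1\}$. Give reward 1 if $Z<m^l\widetilde P(a)$, where $a$ is the joint action of the original agents. Give reward 0 otherwise.

Suppose that every new agent satisfies

$$|mu^i_j-1|\le\eta\quad\text{for all }j,\tag{19}$$

where $0<\eta\le1/3$. Its strategy satisfies the same bound. In the convolution of two such strategies the linear error terms cancel, so every value of the sum of two actions has probability between $(1-\eta^2)/m$ and $(1+\eta^2)/m$. The same is then true of a digit, even conditionally on the action of one member of its triple.

For a new agent, all entries of $f^i$ are therefore within a factor $1\pm\eta^2$ of a common value. Either $f^i=0$, or

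$$|mg^i_j-1|\le\frac{2\eta^2}{1-\eta^2}\le\eta.$$

In both cases (19) persists. For an original agent, each entry of $f^i$ differs from its value in the weighted game by at most $m^{-l}+l\eta^2$. This is at most $\tau$ when $\eta$ is small. The oscillation therefore survives on an open set.

Finally, given $n$, choose an admissible $N$ of order $n$ for which the construction uses at most $n$ agents. Fill the remaining places with agents whose actions do not affect the reward. Any $c>0$ with $cn\le N\min\{c_1,\omega_1\}$ for all large $n$ proves the theorem. ∎

### 4.3. Linear Stability

The stability analysis in [3] rests on Jacobian matrices. The next result shows that this method cannot reveal the dependence on $\alpha$.

**Theorem 3.** *Let $0<\varepsilon<1$. At every critical point, the eigenvalues of $J=\partial f/\partial Q$ are real and at least $-1$. Consequently, for every $\alpha\in(0,1)$, the linearization of (2) is asymptotically stable if and only if that of $\dot Q=f-Q$ is.*

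*Proof.* Scaling any $Q^i$ does not change $f$, so $J$ annihilates these $n$ directions. Represent the quotient space by the vectors $z$ with $\langle z^i,Q^i\rangle=0$ for all $i$, and use the inner product $(z,z')=\sum_i\langle z^i,z'^i\rangle/\|Q^i\|^2$.

Let $a$ be the joint action conditioned on being optimal. Since $Q=f$, action $a_i=j$ has probability $Q^i_j(MQ^i)_j/\|Q^i\|^2$. Hence $\xi_i(z)=(Mz^i)_{a_i}/(MQ^i)_{a_i}$ has mean zero. Differentiating (1) gives, modulo the scaling directions,

$$(Jz)^i_j=Q^i_j\,\mathbb E\Big[\sum_{k\ne i}\xi_k(z)\,\Big|\,a_i=j\Big],\qquad (z',Jz)=\sum_{i\ne k}\mathbb E\big[\xi_i(z')\xi_k(z)\big].$$

So the induced map is self-adjoint, and $(z,Jz)\ge-\sum_i\mathbb E\,\xi_i(z)^2$.

Choose $b$ so that $d=z^i+bQ^i$ has sum zero. Then $Md=(1-\varepsilon)d$. Since $(1-\varepsilon)Q^i_j\le(MQ^i)_j$,

$$\mathbb E\,\xi_i(z)^2+b^2=\sum_j\frac{Q^i_j(Md)_j^2}{(MQ^i)_j\|Q^i\|^2}\le\frac{\|d\|^2}{\|Q^i\|^2}=\frac{\|z^i\|^2}{\|Q^i\|^2}+b^2.$$

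Thus $(z,Jz)\ge-(z,z)$. For a real eigenvalue $\lambda\ge-1$, the conditions $|1-\alpha+\alpha\lambda|<1$ and $\lambda-1<0$ are equivalent. ∎

## 5. Bounds on the Critical Exploration Rate

**Theorem 4.** *For every $m\ge2$,*

$$\frac{m}{m+5}<\varepsilon_m\le\frac{m}{m+2}.$$

*Proof.* Put $\kappa=\varepsilon/(m(1-\varepsilon))$, $x=u+\kappa\mathbf 1$, and $y=g+\kappa\mathbf 1$. Also put

$$X=|u|^2+\kappa,\qquad Y=|g|^2+\kappa,\qquad Z=u\cdot g+\kappa.$$

Then

$$\gamma(u,g;g)=\frac1Z\sum_jx_jg_j\log\frac{y_j}{x_j}-\frac12\log\frac YX.\tag{20}$$

*Case A: $\varepsilon=m/(m+5)$.* Here $\kappa=1/5$. For $u=e_1$ and $g=(e_1+e_2)/2$, formula (20) gives

$$\gamma(u,g;g)=\frac1{14}\log\frac{36\cdot7^7}{12^7}<0.$$

So (4) fails at this rate and at nearby rates. This proves the lower bound.

*Case B: $\varepsilon=m/(m+2)$.* Here $\kappa=1/2$. Put $d=g-u$, $b=\max_jg_j$, and $k_j=x_j\log(x_j/y_j)+d_j$. Rearranging (20) gives

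$$2Z\gamma(u,g;g)=|d|^2-2\sum_jg_jk_j+\Big(Y-X-Z\log\frac YX\Big).\tag{21}$$

By Taylor's formula and $x_j\ge1/2$,

$$g_jk_j=d_j^2\int_0^1\frac{sg_j\,ds}{sy_j+(1-s)x_j}\le d_j^2\int_0^1\frac{2sb\,ds}{1+2sb}=d_j^2\left(1-\frac{\log(1+2b)}{2b}\right).$$

Let $W$ be the logarithmic mean of $X$ and $Y$. Then

$$Z\le\sqrt{XY}\le W\le\frac{X+Y}{2}=Z+\frac{|d|^2}{2}.$$

The last bracket in (21) equals $(W-Z)\log(Y/X)$. Since $Y/X\ge(1+2b^2)/3$ and $b\le1$, it is at least $\frac12|d|^2\log((1+2b^2)/3)$. Therefore

$$2Z\gamma(u,g;g)\ge|d|^2\Big(\psi(b)-1-\tfrac12\log3\Big),\qquad \psi(b)=\frac{\log(1+2b)}{b}+\frac12\log(1+2b^2).$$

The first term of $\psi$ equals $\int_0^12(1+2sb)^{-1}ds$, so it is convex. Its slope is $2-4\log2\in(-0.773,-0.772)$ at $b=1/2$ and exceeds $-0.57$ at $b=3/4$. The slope of the second term is at most $1/\sqrt2$ everywhere and at least $2/3$ on $[1/2,1]$. So $\psi$ decreases on $(0,1/2]$, increases on $[3/4,1]$, and has slope above $-0.11$ in between. Hence

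$$\psi(b)\ge\psi(1/2)-0.11/4>1.56>1+\tfrac12\log3.$$

Thus (4) holds at this rate, and Theorem 1(a) gives convergence in every game. If $\varepsilon_m$ exceeded $m/(m+2)$, this would contradict Theorem 2. ∎

For example, with three actions per agent, every $\varepsilon\in[0.6,1)$ gives convergence at all learning rates, while Theorem 2 applies to every $\varepsilon\le0.375$. The common choices $\varepsilon=0.1$ and $\varepsilon=0.2$ lie below the threshold for every $m$.

## 6. Conclusions

This paper asked when the learning rate of EAQR can be ignored in cooperative repeated games with exact success frequencies. Firstly, for $\varepsilon_m\le\varepsilon<1$, every constant learning rate in $(0,1)$ gives convergence to a critical point, although that point need not be optimal. Secondly, for fixed $m$ and $0<\varepsilon<\varepsilon_m$, the largest $\alpha^*$ such that all rates below $\alpha^*$ give convergence in all games is $e^{-\Theta(n)}$. EAQR stores only $nm$ Q-values, but below the threshold an exponential dependence on the number of agents returns through the learning rate.

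Several questions remain. Firstly, we have characterized $\varepsilon_m$ by (4) but have not found a closed form for it. Secondly, the oscillating games depend on $\alpha$, have exponentially small success probabilities, and are shown to oscillate only from a small open set. Our results therefore do not describe typical games or frequencies estimated from few samples. Thirdly, at $\varepsilon=0$ we have proved the oscillation result but no matching guarantee for small learning rates.
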